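# AnchorMuon: A Distributed Singular-Spectrum-Based Optimization Approach with the Minimax Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Zhang, Liang and Liu recently proved that a variance-reduced distributed Muon method converges at the rate $O((KT)^{-1/3})$ with $K$ nodes and $T$ iterations per node. Their theorem assumes a fixed communication period $\tau$, bounded heterogeneity, and $T\ge K^2$. We determine the optimal rate for their problem class, up to universal constants, jointly in $K$, $T$, $\tau$, smoothness, noise and heterogeneity. The rate is attained by a new method, AnchorMuon, which uses finitely many Newton–Schulz steps and needs no condition on the spectrum of the momentum. A matching lower bound holds for every randomized algorithm in high dimension. Both bounds improve on the best ones we know, including those for vector-valued parameters, where a polynomial gap remained. The rate contains an unexpected term. If heterogeneity is bounded only on average and there are many nodes, local steps can reduce the number of rounds by a logarithmic factor, and no algorithm can gain more.

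## 1 Introduction

Muon [1] updates a weight matrix along the orthogonal factor of its momentum. When training is spread over many nodes, such a singular-spectrum-based optimization (SSBO) method must cope with noisy gradients, differing local objectives and infrequent communication.

Qin et al. [2] studied this setting under mean-square smoothness $L$, variance $\sigma^2$, and heterogeneity $\delta^2$ averaged over the nodes. For $T\ge K^2$, their method DisMUSE has average gradient norm at most $C_\tau(KT)^{-1/3}$. For $m\times n$ parameters, $C_\tau$ is of order $d\tau^2$, where $d=\min\{m,n\}$, and it grows with $\delta$. The exponent $1/3$ is optimal [3]. What remains to be determined is how the error depends on communication and heterogeneity.

Three difficulties arise. **First**, an averaged heterogeneity bound does not control a node along its own trajectory. **Second**, exact orthogonalization is discontinuous, so nearby trajectories can separate in one step. **Third**, a matching lower bound must obstruct every node while keeping the local objectives close on average.

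Let $\Delta$ bound the initial optimality gap, let $R=T/\tau$ be the number of rounds, and put
$$
\rho=\sqrt{\frac{L\Delta}{R}},\qquad \vartheta=\delta+\frac{\min\{\sigma,\rho\}}{\sqrt\tau},\qquad \Lambda=\log\Big(e+\frac{\rho}{\vartheta}\Big).
$$
We show that the minimax Frobenius-norm error is of order $\min\{\mathcal E,\sqrt{L\Delta}\}$, where
$$
\begin{aligned}
\mathcal E={}&\underbrace{\Big(\frac{L\Delta\sigma}{KT}\Big)^{1/3}}_{\mathcal E_1}
+\underbrace{\frac{\sigma}{\sqrt{KT}}}_{\mathcal E_2}
+\underbrace{\sqrt{\frac{L\Delta}{T}}}_{\mathcal E_3}\\
&+\underbrace{\min\Big\{\Big(\frac{L\Delta\sigma}{T}\Big)^{1/3},\frac{\rho}{\tau^{1/4}}\Big\}}_{\mathcal E_4}
+\underbrace{\min\Big\{\sqrt{K-1}\,\delta,\frac{\rho}{\sqrt\Lambda}\Big\}}_{\mathcal E_5}.
\end{aligned}\tag{1}
$$
We allow $\delta=\infty$, and we set $\mathcal E_5=0$ if $K=1$ or $\delta=0$. The paper makes four contributions.

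- **Exact Orthogonalization with Long Periods:** AnchorMuon attains $O(\sqrt d\,(KT)^{-1/3})$ in the stronger nuclear norm for every $\tau\le T^{1/3}K^{-2/3}$, without a heterogeneity bound (Theorem 1).
- **The Optimal Rate with Newton–Schulz Steps:** With finitely many Newton–Schulz (NS) steps, it attains $O(\mathcal E)$ in Frobenius norm and $O(\sqrt d\,\mathcal E)$ in nuclear norm (Theorem 2).
- **A Matching Lower Bound:** Every term of (1), including the logarithm, is necessary. So is the factor $\sqrt d$ for the nuclear norm (Theorem 3).
- **Low-rank Messages:** As a simple consequence, the leading term is preserved when every message has low rank, with no truncation error (Corollary 2).

## 2 Related Work

**1) Muon and Newton–Schulz Iterations:** Kim and Oh [4] bounded the error of finite NS iterations in terms of the spectrum of the momentum, and [2] inherits a spectral condition from that analysis. Analyses without such a condition exist in the centralized setting [5, 6]. Li and Tsuchiya [6] showed that the Lipschitz continuity of finite NS is useful in nonsmooth optimization. We use the same property to control heterogeneity. Centralized variance-reduced Muon is analyzed in [7], and centralized nuclear-norm lower bounds appear in [8, 9].

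**2) Variance Reduction and Lower Bounds in Distributed Learning:** Our estimators combine STORM [10] with the anchor correction of SVRG and SCAFFOLD [11, 12]. Vector methods with optimal sample complexity and $O(\epsilon^{-2})$ rounds are known [13–16]. We take the alternation between a global estimate and a local run on one random node from BVR-L-SGD [14] and CE-LSGD [15].

The closest work is that of Patel et al. [15]. Their bounds also involve a Hessian dissimilarity constant, which can be of order $L$ in our class. Table 1 lists them for that case. Other gains from local steps in nonconvex problems rely on additional structure, such as weak convexity or Hessian similarity [17, 18].

| Result | Frobenius-norm error, up to constants | Scope |
|---|---|---|
| DisMUSE [2], upper bound | $C_\tau(KT)^{-1/3}$ | $T\ge K^2$, $\delta<\infty$ |
| CE-LSGD [15], upper bound | $\mathcal E_1+\mathcal E_2+\rho$ | any $\delta$ |
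| [15], lower bound | $\mathcal E_1+\mathcal E_2+\mathcal E_3+\min\{\delta/\sqrt R,\rho\}$ | zero-respecting algorithms |
| This paper, both bounds | $\mathcal E_1+\dots+\mathcal E_5$ | all randomized algorithms |

*Table 1. The trivial cap $\sqrt{L\Delta}$ is omitted.*

Thus the terms $\mathcal E_1,\mathcal E_2,\mathcal E_3$ are known. For identical nodes, the two upper bounds in $\mathcal E_4$ are also known, from single-node variance reduction and from [15]. Woodworth [19, §6.5] proved a lower bound for identical nodes, and we follow that line of work in tuning the noise to the length of a round. Our lower bound further uses zero-chains and random rotations [20], Bernoulli masking [3], and the odd–even splitting of a chain [21]. The main new results are both bounds for $\mathcal E_5$, together with a lower bound for $\mathcal E_4$ that loses no logarithm.

**3) Muon in Federated and Distributed Settings:** Federated Muon has been combined with control variates [22], with compression and variance reduction [23], and with compression and local steps under arbitrary heterogeneity [24]. These works and [2] give upper bounds. They do not determine the optimal dependence on $\tau$ and $\delta$.

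## 3 Problem Statement and Preliminaries

### 3.1 Distributed Matrix-Valued Optimization

We seek an approximate stationary point of
$$
f(W)=\frac1K\sum_{k=1}^K f^{(k)}(W),\qquad f^{(k)}(W)=\mathbb E_{\xi\sim\mathcal D_k}f^{(k)}(W;\xi),\qquad W\in\mathbb R^{m\times n}.
$$
The initial point satisfies $f(W_0)-\inf f\le\Delta$, with $\Delta>0$. The Frobenius and nuclear norms obey $\|A\|_F\le\|A\|_*\le\sqrt d\,\|A\|_F$.

An *algorithm* runs for $R$ rounds of $\tau$ iterations, and $T=R\tau$. In an iteration, each node chooses two matrices, draws a fresh sample, and receives the sample gradient at both matrices. After each round, the nodes may exchange everything they know. After round $R$, the algorithm outputs $\widehat W$. Every choice may be an arbitrary randomized function of the available information. DisMUSE fits this protocol with $O(T/\tau)$ rounds.

### 3.2 Spectral Direction Maps

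For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{Orth}(M)=UV^\top$, with $\operatorname{Orth}(0)=0$.

**Definition 1.** Let $\|\cdot\|_\circ\le\|\cdot\|_F$ be a norm. A map $\mathcal O$ on $\mathbb R^{m\times n}$ is *$\epsilon$-aligned* for this norm if, for all $M$,
$$
\|\mathcal O(M)\|_F\le1,\qquad \langle M,\mathcal O(M)\rangle\ge\tfrac12(\|M\|_\circ-\epsilon).
$$
It is *$\epsilon$-stable* if it is $(3/\epsilon)$-Lipschitz in the Frobenius norm.

The map $\operatorname{Orth}/\sqrt d$ is $\epsilon$-aligned for $\|\cdot\|_*/\sqrt d$ and every $\epsilon>0$. It is not stable.

### 3.3 Key Challenges

**Challenge 1) Heterogeneity along a Node's Own Path:** At a fixed point, the gradient of a random node differs from $\nabla f$ by at most $\delta$ in expectation. At a point chosen by that node, the difference can be $\sqrt{K-1}\,\delta$. We therefore compare the node's path with a reference path that does not depend on the node.

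**Challenge 2) Instability of the Spectral Map:** This comparison needs a Lipschitz direction map. With a stable map, the distance between the paths grows at most geometrically, which permits about $\Lambda$ local steps.

**Challenge 3) Obstructing All Nodes at Once:** If a lower-bound chain reveals one coordinate at a time, the luckiest of $K$ nodes advances faster than a typical one. We remove this effect by replacing each coordinate with a large block. We then hide a different subset of each block from each node. These subsets are independent, so few nodes are obstructed at any one point.

## 4 AnchorMuon with Exact Orthogonalization

**1) Algorithm Description:** The method maintains an anchor $X_s$ and a global gradient estimate $V_s$. Given a scale $\epsilon>0$, set
$$
S=\Big\lfloor\frac R3\Big\rfloor,\quad H=\Big\lceil\frac{\rho^2}{\epsilon^2}\Big\rceil,\quad \eta=\frac{\Delta}{\epsilon RH},\quad \beta=\frac{\sigma}{\sigma+\rho^2/\epsilon},\quad \beta'=\frac{\sigma}{\sigma+\epsilon}.
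$$
If $H>1$, let $b=\lfloor\tau/(2(H-1))\rfloor$. Each occurrence of $D^{(k)}(W,W')$ denotes the average of $\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)$ over $b$ fresh samples.

**Algorithm 1 (AnchorMuon).** *Input:* a scale $\epsilon$ and a direction map $\mathcal O$.

1. Set $X_0=W_0$. Spend $S$ rounds forming $V_0$, the average of $S\tau$ sample gradients at $X_0$ from each node.
2. For $s=0,\dots,S-1$, perform two rounds.
   - *Local round.* Draw a node $k$ uniformly at random, and set $W_{s,0}=X_s$ and $M_{s,0}=V_s$. For $h=0,\dots,H-1$, node $k$ computes
   $$W_{s,h+1}=W_{s,h}-\eta\,\mathcal O(M_{s,h})$$
   and, if $h<H-1$,
   $$M_{s,h+1}=\beta'\big(M_{s,h}+D^{(k)}(W_{s,h+1},W_{s,h})\big)+(1-\beta')\big(V_s+D^{(k)}(W_{s,h+1},X_s)\big).$$
   It then broadcasts $X_{s+1}=W_{s,H}$.
   - *Global round.* Each node draws $\tau$ samples. With $\bar g(\cdot)$ the average of the $K\tau$ sample gradients, set
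   $$V_{s+1}=\bar g(X_{s+1})+\beta\big(V_s-\bar g(X_s)\big).$$
3. Output $\widehat W$, chosen uniformly among the $W_{s,h}$ with $0\le s<S$ and $0\le h<H$.

**2) Convergence Analysis:** We use the three assumptions of [2, Theorem 1], except that $\delta$ may be infinite. They are required for all $k$, $W$ and $W'$, and $L>0$.

**Assumption 1 (Smoothness).** $\mathbb E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.

**Assumption 2 (Bounded variance).** Samples are independent, sample gradients are unbiased, and $\mathbb E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W)\|_F^2\le\sigma^2$.

**Assumption 3 (Heterogeneity).** $\frac1K\sum_k\|\nabla f^{(k)}(W)-\nabla f(W)\|_F^2\le\delta^2$, where $\delta\in[0,\infty]$.

Let $\mathcal E^{\rm ex}$ denote (1) with $\Lambda$ replaced by $1$.

**Theorem 1 (Exact orthogonalization).** *Let Assumptions 1–3 hold and let $R\ge3$. With $\epsilon=2\mathcal E^{\rm ex}$ and $\mathcal O=\operatorname{Orth}/\sqrt d$, Algorithm 1 satisfies*
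$$
\mathbb E\|\nabla f(\widehat W)\|_*\le54\sqrt d\,\mathcal E^{\rm ex}\le54\sqrt d\,(\mathcal E_1+\mathcal E_2+3\rho).
$$

For fixed algorithm parameters, these iterates do not change when all losses are multiplied by a positive constant. We may therefore tune for $L=\Delta=\sigma=1$ and $\delta=\infty$, and apply the theorem to $f/\max\{L,\Delta,\sigma\}$. Without knowledge of any problem constant, this gives
$$
\mathbb E\|\nabla f(\widehat W)\|_*\le54\sqrt d\,\max\{L,\Delta,\sigma\}\Big(\frac{2}{(KT)^{1/3}}+3\sqrt{\frac\tau T}\Big).
$$
For $T\ge K^2$, the constant of order $d\tau^2$ in [2] becomes $O(\sqrt{d\tau})$ and no longer depends on $\delta$. For $T\ge K^2\tau^3$, it does not depend on $\tau$ either.

For $K\ge2$ this tuning has $H=1$, so the method reduces to minibatch STORM with a Muon step. Theorem 3 shows that further local steps can improve the worst-case order only when $\delta\ll\rho$.

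## 5 AnchorMuon with Newton–Schulz Orthogonalization

**1) The Direction Map:** For a scale $\alpha>0$, define $\mathrm{NS}_{q,\alpha}(M)=Y_q$ by the cubic iteration
$$
Y_0=\frac{M}{\max\{\alpha,\|M\|_F\}},\qquad Y_{j+1}=\tfrac12\big(3Y_j-Y_jY_j^\top Y_j\big).
$$

**2) Convergence Analysis:**

**Lemma 1 (Finite NS is aligned and stable).** *The following maps are $\epsilon$-stable, and $\epsilon$-aligned for the stated norms.*

*(a) $\mathcal O=d^{-1/2}\,\mathrm{NS}_{q,\sqrt d\epsilon}$ with $q=\lceil\log_{3/2}(2d)\rceil$, for $\|\cdot\|_*/\sqrt d$.*

*(b) $\mathcal O=(2/3)^q\,\mathrm{NS}_{q,\epsilon}$ with any $q\ge0$, for $(2/3)^q\|\cdot\|_F$.*

**Theorem 2 (Finite-step NS).** *Let Assumptions 1–3 hold, let $R\ge3$, and take $\epsilon=2\mathcal E$. With maps (a) and (b), respectively, Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(\widehat W)\|_*\le54\sqrt d\,\mathcal E,\qquad \mathbb E\|\nabla f(\widehat W)\|_F\le54\,(3/2)^q\,\mathcal E .
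$$

The uniform support-spectrum condition of [2, Theorem 2] is not needed, and $q$ does not depend on the accuracy. For fixed $q$, the Frobenius bound is dimension-free. Since $q=0$ is allowed, the theorem does not assert that orthogonalization outperforms normalization under these Frobenius-norm assumptions.

## 6 A Matching Lower Bound

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. Fix integers $K,\tau,R,m\ge1$ and parameters $L,\Delta>0$, $\sigma\ge0$, $\delta\in[0,\infty]$. For all sufficiently large $n$, every algorithm has an instance satisfying Assumptions 1–3 and $f(W_0)-\inf f\le\Delta$ on which*
$$
\mathbb E\|\nabla f(\widehat W)\|_F\ge d^{-1/2}\,\mathbb E\|\nabla f(\widehat W)\|_*\ge c\min\{\mathcal E,\sqrt{L\Delta}\}.
$$

Smoothness gives $\|\nabla f(W_0)\|_F\le\sqrt{2L\Delta}$. Theorems 2 and 3 therefore yield the following.

**Corollary 1 (Minimax rate).** *For $R\ge3$ and sufficiently large $n$, the minimax error is $\Theta(\min\{\mathcal E,\sqrt{L\Delta}\})$ in Frobenius norm and $\sqrt d$ times this in nuclear norm. The implied constants are universal.*

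For fixed positive $L,\Delta,\sigma,\delta$ and $K\ge2$, the rate is $\Theta((KT)^{-1/3}+\sqrt{\tau/T})$. The order $(KT)^{-1/3}$ is thus attainable exactly when $T\gtrsim K^2\tau^3$.

With exact gradients and unlimited local computation, the rate is
$$
\min\Big\{\sqrt{K-1}\,\delta,\ \frac{\rho}{\sqrt{\log(e+\rho/\delta)}}\Big\}.
$$
Hence heterogeneity as small as $\rho/\sqrt K$ limits the gain from local steps to a logarithm. For example, take $L=\Delta=1$, $\sigma=0$, $K=R$, $\tau=R^2$ and $\delta=1/R$. The earlier bounds in Table 1 place the error between $R^{-3/2}$ and $R^{-1/2}$. Its true order is $(R\log R)^{-1/2}$.

## 7 AnchorMuon with Low-Rank Communications

**Corollary 2.** *Suppose each node can upload, and the server can broadcast, only one matrix of rank at most $r$ per round. Let $\nu=\lceil d/r\rceil$ and $R\ge9\nu$. Under Assumptions 1–2, AnchorMuon can be implemented so that*
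$$
\mathbb E\|\nabla f(\widehat W)\|_*=O\big(\sqrt d\,(\mathcal E_1+\mathcal E_2+\sqrt\nu\,\rho)\big).
$$

*Proof.* Every $m\times n$ matrix is a sum of $\nu$ matrices of rank at most $r$. A round of Algorithm 1 needs at most one uploaded matrix per node and one broadcast matrix. A round of period $\nu\tau$ can therefore be simulated by $\nu$ rounds of sampling, $\nu$ of uploading and $\nu$ of broadcasting. The estimate $V_S$ is never used, so the last global round can carry $\widehat W$. Apply Theorem 1 with period $\nu\tau$ and $\lfloor R/(3\nu)\rfloor\ge R/(4\nu)$ rounds. ∎

Unlike [2, Theorem 3], this bound contains no spectral-tail term, and the model messages are also of low rank.

## 8 Conclusion

We determined the minimax rate for the problem class of DisMUSE and attained it with a finite-step NS method. The results are theoretical, and the fully optimal tuning uses the problem constants. The lower bound needs large $n$, so it does not address fixed dimension. We also do not know whether exact orthogonalization can recover the factor $\sqrt\Lambda$.

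---

# Appendix

**Proof roadmap.** Lemmas 2 and 3 bound the global and local estimation errors. Lemma 4 then reduces both upper bounds to a bound on the heterogeneity bias. That bound is immediate for Theorem 1 and follows from Lemma 5 for Theorem 2. For Theorem 3, Lemmas 6–8 turn a chain of blocks into a lower bound, and Lemmas 9 and 10 supply the hard families.

## A Proof of Theorem 1

In Appendices A and B, $\|\cdot\|$ is the Frobenius norm, $\mathcal O$ is $\epsilon$-aligned, and $\epsilon\ge2\max_{i\le4}\mathcal E_i$. By Jensen's inequality, $f$ and all $f^{(k)}$ are $L$-smooth.

Put $x=\rho^2/\epsilon^2$. Since $\epsilon\ge2\mathcal E_3=2\rho/\sqrt\tau$, we have
$$
H-1<x\le\tau/4,\qquad L\eta\le\epsilon,\qquad R\le5S. \tag{2}
$$
If $H>1$, then $b\ge\tau/(4x)\ge1$. A local round uses $2b(H-1)\le\tau$ samples, and the algorithm uses $3S\le R$ rounds. It therefore obeys the protocol.

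Fix an epoch $s$ with selected node $k$, and drop $s$ from $W_{s,h}$ and $M_{s,h}$. Define
$$
\begin{aligned}
E_s&=V_s-\nabla f(X_s),\\
\Xi_h&=M_h-V_s-\nabla f^{(k)}(W_h)+\nabla f^{(k)}(X_s),\\
B^{(k)}(W)&=(\nabla f^{(k)}-\nabla f)(W)-(\nabla f^{(k)}-\nabla f)(X_s).
\end{aligned}
$$
Then
$$
M_h-\nabla f(W_h)=E_s+\Xi_h+B^{(k)}(W_h). \tag{3}
$$

**Lemma 2 (Global estimation error).** *For every $s$, $\mathbb E\|E_s\|^2\le\frac54\epsilon^2$.*

*Proof.* Initially, $\mathbb E\|E_0\|^2\le\sigma^2/(KS\tau)\le5\mathcal E_2^2\le\frac54\epsilon^2$.

Let $\ell=\rho^2/\epsilon$ and $a=1-\beta$. Then $L\|X_{s+1}-X_s\|\le L\eta H=\ell$ and $\beta\ell=a\sigma\le\ell$. We have
$$E_{s+1}=\beta E_s+a\zeta+\beta\upsilon,$$
where $\zeta$ and $\upsilon$ are the conditionally centered versions of $\bar g(X_{s+1})$ and $\bar g(X_{s+1})-\bar g(X_s)$. Their conditional second moments are at most $\sigma^2/(K\tau)$ and $\ell^2/(K\tau)$. Hence
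$$
\mathbb E\|E_{s+1}\|^2\le\beta^2\mathbb E\|E_s\|^2+\frac{4a^2\sigma^2}{K\tau}\le(1-a)\mathbb E\|E_s\|^2+a\frac{4\ell\sigma}{K\tau}.
$$
Since $4\ell\sigma/(K\tau)=4\mathcal E_1^3/\epsilon\le\epsilon^2/2$, the claim follows by induction. ∎

**Lemma 3 (Local estimation error).** *For $h<H$,*
$$
\mathbb E\|\Xi_h\|^2\le\frac{20}{\tau}\min\big\{x^2\min\{\sigma,\epsilon\}^2,\ x\epsilon\sigma\big\}\le\tfrac52\epsilon^2 .
$$

*Proof.* We have $\Xi_0=0$ and $\Xi_{h+1}=\beta'\Xi_h+\beta'\upsilon+(1-\beta')\zeta$. Here $\upsilon$ and $\zeta$ are the conditionally centered versions of $D^{(k)}(W_{h+1},W_h)$ and $D^{(k)}(W_{h+1},X_s)$. They are conditionally independent, with second moments at most $\epsilon^2/b$ and $4\sigma^2/b$.

Put $\varsigma=\beta'\epsilon=(1-\beta')\sigma\le\min\{\sigma,\epsilon\}$. Unrolling gives, for $h\ge1$,
$$
\mathbb E\|\Xi_h\|^2\le\frac{5\varsigma^2}{b}\min\Big\{h,\frac1{1-\beta'}\Big\}.
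$$
The first inequality follows from $h\le x$, $1/b\le4x/\tau$ and $\varsigma^2/(1-\beta')=\varsigma\sigma\le\epsilon\sigma$. For the second, $\epsilon\ge2\mathcal E_4$ implies that $x^2/\tau\le1/16$ or $x\epsilon\sigma/\tau\le\epsilon^2/8$. ∎

**Lemma 4 (Descent).** *If $\mathbb E\|B^{(k)}(W_h)\|\le2\epsilon$ in every epoch and for every $h<H$, then $\mathbb E\|\nabla f(\widehat W)\|_\circ\le27\epsilon$.*

*Proof.* Write $G=\nabla f(W_h)$. Alignment gives
$$
\langle G,\mathcal O(M_h)\rangle\ge\tfrac12(\|M_h\|_\circ-\epsilon)-\|G-M_h\|\ge\tfrac12\|G\|_\circ-\tfrac\epsilon2-\tfrac32\|G-M_h\|.
$$
Smoothness and $L\eta\le\epsilon$ then give
$$
\|G\|_\circ\le\frac2\eta\big(f(W_h)-f(W_{h+1})\big)+2\epsilon+3\|G-M_h\|.
$$
By (3) and Lemmas 2 and 3, $\mathbb E\|G-M_h\|\le(\sqrt{5/4}+\sqrt{5/2}+2)\epsilon<5\epsilon$. Average over all $SH$ steps. The function values telescope across epochs and contribute at most $2\Delta/(\eta SH)=2\epsilon R/S\le10\epsilon$. ∎

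*Proof of Theorem 1.* At any point, the matrices $A_j=\nabla f^{(j)}-\nabla f$ sum to zero. By Cauchy–Schwarz,
$$
\|A_k\|^2\le(K-1)\sum_{j\ne k}\|A_j\|^2\le(K-1)(K\delta^2-\|A_k\|^2).
$$
Thus $\|A_k\|\le\sqrt{K-1}\,\delta$, and for every $W$,
$$
\|B^{(k)}(W)\|\le2\sqrt{K-1}\,\delta. \tag{4}
$$
The right side is read as $0$ when $K=1$.

With $\epsilon=2\mathcal E^{\rm ex}$, either $\epsilon\ge2\sqrt{K-1}\,\delta$ or $\epsilon\ge2\rho$. In the first case, (4) verifies the hypothesis of Lemma 4. In the second, $H=1$, and the only bias term is $B^{(k)}(X_s)=0$. Lemma 4 proves the first inequality. The second holds because each of the last three terms of $\mathcal E^{\rm ex}$ is at most $\rho$. ∎

## B Proof of Theorem 2

*Proof of Lemma 1.* Put $\lambda=(3/2)^q$ and $\bar\alpha=\max\{\alpha,\|M\|\}$. An NS step keeps the singular vectors and applies $\phi(t)=(3t-t^3)/2$ to the singular values. This function maps $[0,1]$ increasingly onto itself, and $t\le\phi(t)\le3t/2$ there. Hence $\|Y_q\|\le\min\{\sqrt d,\lambda\}$.

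*Stability.* The derivative of a step at $Y$ is the self-adjoint map $E\mapsto\frac32E-\frac12\mathcal T(E)$, where $\mathcal T(E)=EY^\top Y+YE^\top Y+YY^\top E$. For $\|Y\|_{\rm op}\le1$,
$$
\langle E,\mathcal T(E)\rangle=\|EY^\top\|^2+\operatorname{tr}\big((E^\top Y)^2\big)+\|Y^\top E\|^2\in[0,3\|E\|^2],
$$
because $|\operatorname{tr}((E^\top Y)^2)|\le\|Y^\top E\|^2$. Each step is therefore $\frac32$-Lipschitz on the convex set $\{\|Y\|_{\rm op}\le1\}$. Also, $Y_0$ is the projection of $M/\alpha$ onto the Frobenius unit ball. So $\mathrm{NS}_{q,\alpha}$ is $(\lambda/\alpha)$-Lipschitz. In (a), $2d\le\lambda\le3d$, so $\mathcal O$ has Lipschitz constant at most $\lambda/(d\epsilon)\le3/\epsilon$. In (b), the constant is at most $1/\epsilon$.

*Alignment.* On $[0,1]$ we have $(1-u^2/3)(1+u/2)\ge1$, so $\phi(u)\ge3u/(2+u)$. Induction on $q$ gives $\phi^{\circ q}(t)\ge\lambda t/(1+\lambda t)$, and hence $t(1-\phi^{\circ q}(t))\le1/\lambda$. In (a), it follows that
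$$
\langle M,Y_q\rangle\ge\|M\|_*-d\bar\alpha/\lambda\ge\tfrac12(\|M\|_*-\alpha).
$$
Divide by $\sqrt d$. In (b), $\langle M,Y_q\rangle\ge\|M\|^2/\bar\alpha\ge\max\{\|M\|-\epsilon,0\}$. Divide by $\lambda\ge1$. ∎

**Lemma 5 (Bias along the local path).** *If $\mathcal O$ is also $\epsilon$-stable, $\delta>0$ and $\epsilon\ge2\rho/\sqrt\Lambda$, then $\mathbb E\|B^{(k)}(W_h)\|\le2\epsilon$ for all $h<H$.*

*Proof.* The case $H=1$ is trivial, so let $x>1$. Then $\epsilon<\rho$. Define a reference path by
$$
Z_0=X_s,\qquad \widetilde M_h=V_s+\nabla f(Z_h)-\nabla f(X_s),\qquad Z_{h+1}=Z_h-\eta\,\mathcal O(\widetilde M_h).
$$
This path is determined before $k$ is drawn, so Assumption 3 gives $\mathbb E\|B^{(k)}(Z_h)\|\le2\delta$. Together with Lemma 3,
$$
\mathbb E\|\Xi_h\|+\mathbb E\|B^{(k)}(Z_h)\|\le\sqrt{20}\,x\frac{\min\{\sigma,\rho\}}{\sqrt\tau}+2\delta\le5x\vartheta.
$$
Moreover,
$$
M_h-\widetilde M_h=\Xi_h+B^{(k)}(Z_h)+\nabla f^{(k)}(W_h)-\nabla f^{(k)}(Z_h).
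$$
Let $u_h=L\,\mathbb E\|W_h-Z_h\|$, so $u_0=0$. Stability and $L\eta\le\epsilon$ give $u_{h+1}\le u_h+3(5x\vartheta+u_h)$. Thus $u_h\le5x\vartheta(4^h-1)$. Since $B^{(k)}$ is $2L$-Lipschitz and $h\le x$,
$$
\mathbb E\|B^{(k)}(W_h)\|\le2\delta+2u_h\le10x4^x\vartheta.
$$
By hypothesis $\Lambda\ge4x>4$, so $\rho/\vartheta=e^\Lambda-e\ge e^{4x}/2$. As $\rho=\epsilon\sqrt x$, the last bound is at most $20x^{3/2}4^xe^{-4x}\epsilon$. This expression decreases for $x\ge1$, and its value at $x=1$ is $80e^{-4}\epsilon<2\epsilon$. ∎

*Proof of Theorem 2.* Since $\epsilon\ge2\mathcal E_5$, either (4) or Lemma 5 verifies the hypothesis of Lemma 4. Apply Lemma 4 with the norms of Lemma 1. ∎

## C Proof of Theorem 3

Auxiliary notation in this appendix is independent of that in Appendices A and B. The letters $C,c$ denote positive universal constants that may change from line to line. By translation we take $W_0=0$.

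### C.1 A Chain of Blocks

Let $\Omega$ be a finite set, and write $\operatorname{av}$ for the uniform average over $\Omega$. A point $y\in\mathcal H=(\mathbb R^\Omega)^N$ has blocks $y_1,\dots,y_N$ and coordinates indexed by $[N]\times\Omega$. Norms and derivatives refer to the inner product $\sum_j\operatorname{av}[y_jy_j']$. For example, the gradient of $\operatorname{av}[\mu(y_j)]$ is $\mu'(y_j)$ in block $j$.

Fix smooth monotone functions on $\mathbb R$, with compactly supported derivatives, such that:

- $\mu=1$ on $(-\infty,3]$ and $\mu=0$ on $[4,\infty)$;
- $\kappa'=-3$ on $[-1,2]$ and $\kappa=0$ on $[3,\infty)$;
- $\psi=0$ on $(-\infty,1]$ and $\psi'\ge1$ on $[2,4]$;
- $\gamma=1$ on $(-\infty,\frac1{16}]$ and $\gamma=0$ on $[\frac18,\infty)$;
- $\varphi=0$ on $(-\infty,\frac14]$ and $\varphi=1$ on $[\frac12,\infty)$.

Since $\mu\ge0$, we have $\mu'^2\le2\|\mu''\|_\infty\mu$. Hence
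$$
|\kappa|+\kappa'^2+\mu'^2\le C\mu. \tag{5}
$$
Define the *missing mass* of block $j$, its partial sums, and the *gates*:
$$
\mu_j=\operatorname{av}[\mu(y_j)],\qquad \Sigma_j=\sum_{i\le j}\mu_i,\qquad g_j=\gamma(\Sigma_{j-1}),\qquad \mu_0=\Sigma_0=0.
$$
For a universal constant $C_0$, chosen in Lemma 7, let
$$
G_0(y)=-C_0\sum_j\operatorname{av}[\psi(y_j)]+\sum_jg_j\operatorname{av}[\kappa(y_j)].
$$

Call $j$ *live* at $y$ if $\Sigma_{j-1}\le\frac18$. Every other gate vanishes near $y$. By (5), $\|\nabla\Sigma_j\|^2\le C\Sigma_j$, and clearly $\|\nabla^2\Sigma_j\|\le C$. Therefore
$$
\|\nabla g_j\|+\|\nabla^2g_j\|\le C,\qquad \sum_{j\text{ live}}\mu_{j-1}\le\tfrac18,\qquad \sum_{j\text{ live}}\mu_j\le\tfrac98. \tag{6}
$$
For a random scalar or vector $Z$, write $\operatorname{rms}(Z)=(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma 6 (Gated sums).** *Let $E_j$ be possibly random smooth functions of blocks $j-1$ and $j$, and put $a_j=\mu_{j-1}+\mu_j$. Suppose that for all $y$ and $v$,*
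$$
\operatorname{rms}(E_j)\le Aa_j,\qquad \operatorname{rms}(\nabla E_j)\le A\sqrt{a_j},\qquad \operatorname{rms}(\nabla^2E_j\,v)\le A\|v\|.
$$
*Then $P=\sum_jg_jE_j$ satisfies $\operatorname{rms}(\nabla P)\le CA$ and $\operatorname{rms}(\nabla^2P\,v)\le CA\|v\|$.*

*Proof.* Only live indices contribute, and their $a_j$ sum to at most $5/4$. Vectors $Z_j$ supported on blocks $j-1,j$ satisfy
$$
\Big\|\sum_jZ_j\Big\|^2\le2\sum_j\|Z_j\|^2. \tag{7}
$$
In $\nabla P=\sum g_j\nabla E_j+\sum E_j\nabla g_j$, apply (7) to the first sum, and Minkowski's inequality with (6) to the second. This gives the gradient bound.

Next,
$$
\nabla^2P\,v=\sum g_j\nabla^2E_j\,v+\sum\langle\nabla g_j,v\rangle\nabla E_j+\sum\langle\nabla E_j,v\rangle\nabla g_j+\sum E_j\nabla^2g_j\,v .
$$
In the first and third sums, $v$ may be replaced by its restriction $v_{[j]}$ to blocks $j-1,j$, and $\sum\|v_{[j]}\|^2\le2\|v\|^2$. By (7), the first two sums have rms at most $CA\|v\|$. By Minkowski's inequality, the last two have rms at most $CA\sum\sqrt{a_j}\|v_{[j]}\|$ and $CA\|v\|\sum a_j$. Both are at most $CA\|v\|$. ∎

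In particular, $\|\nabla^2G_0\|\le C$. Also $|G_0|\le CN$.

**Lemma 7 (Large gradient).** *For a suitable universal $C_0$, $\mu_N(y)=1$ implies $\|y+\nabla G_0(y)\|\ge\frac14$.*

*Proof.* With $t=y_j(\omega)$, coordinate $(j,\omega)$ of $y+\nabla G_0(y)$ is
$$
t-C_0\psi'(t)+g_j\kappa'(t)+\mu'(t)b_j,\qquad b_j=\sum_{i>j}\gamma'(\Sigma_{i-1})\operatorname{av}[\kappa(y_i)].
$$
By (5) and (6), $|\mu'(t)b_j|\le C_1$ for a universal $C_1$ that does not depend on $C_0$. Take $C_0=C_1+5$.

Let $j_*$ be the first index with $\Sigma_{j_*}>\frac1{16}$. For $j\le j_*$ we have $g_j=1$. The coordinate is then at most $t$ if $t\le-1$, at most $2-3$ if $t\in[-1,2]$, and at most $4-C_0+C_1$ if $t\in[2,4]$. So it is at most $-1$ whenever $\mu(t)>0$. The squared norm is therefore at least $\Sigma_{j_*}>\frac1{16}$. ∎

### C.2 From Chains to Lower Bounds

Consider smooth functions $G_{k,\xi}$ on $\mathcal H$ with bounded values, gradients and Hessians, where $\xi$ takes finitely many values. Put $G_k=\mathbb E_\xi G_{k,\xi}$ and $G=\frac1K\sum_kG_k$. Let $\xi_{k,t}$ be the sample of node $k$ at iteration $t$.

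For $A\ge1$, call the family *$(N,A,\hat\sigma,\hat\delta)$-hard* if the following three conditions hold.

**(H1)** Everywhere, $|G|\le CN$ and
$$
\operatorname{rms}(\nabla^2G_{k,\xi}v)\le CA\|v\|,\quad \operatorname{rms}(\nabla G_{k,\xi}-\nabla G_k)\le C\hat\sigma,\quad \frac1K\sum_k\|\nabla G_k-\nabla G\|^2\le C\hat\delta^2.
$$
If $\hat\sigma=0$ then $G_{k,\xi}=G_k$, and if $\hat\delta=0$ then $G_k=G$.

**(H2)** If $\mu_N(y)=1$, then $\|y+\nabla G(y)\|\ge\frac18$.

**(H3)** With probability at least $\frac12$, the samples determine sets $I_{k,t}\subseteq I^+_{k,t}\subseteq[N-1]\times\Omega$ with two properties.

- $I_{k,t}\supseteq I^+_{k',t'}$ whenever $t'$ lies in an earlier round than $t$, or $k'=k$ and $t'<t$.
- On the open set $\{y:|y_\iota|<1\text{ for all }\iota\notin I_{k,t}\}$, the function $G_{k,\xi_{k,t}}$ depends only on the coordinates in $I^+_{k,t}$.

**Lemma 8 (Reduction).** *Given a hard family and sufficiently large $n$, every algorithm has an admissible instance on which*
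$$
d^{-1/2}\,\mathbb E\|\nabla f(\widehat W)\|_*\ge c\min\Big\{\sqrt{\frac{L\Delta}{NA}},\ \frac{\sigma}{\hat\sigma},\ \frac{\delta}{\hat\delta}\Big\}.
$$
*Fractions with zero denominator are omitted.*

*Proof.* We may assume that the minimum is positive.

*Embedding.* Let $U:\mathcal H\to\mathbb R^D$ be a uniformly random linear isometry. Let $\chi(x)=1-\varphi(\|x\|/(4\Gamma))$, which equals $1$ for $\|x\|\le\Gamma$ and $0$ for $\|x\|\ge2\Gamma$. Set
$$
F_{k,\xi}(x)=\tfrac12\|x\|^2+\chi(x)\,G_{k,\xi}(U^*x),
$$
and let $F$ be its mean over $k$ and $\xi$. Then $F(0)-\inf F\le CN$.

We have $\|\nabla\chi\|\le C/\Gamma$ and $\|\nabla^2\chi\|\le C/\Gamma^2$, while the $G_{k,\xi}$ and their gradients are bounded. We can therefore fix $\Gamma$, independently of $D$ and $U$, so large that the three derivative bounds of (H1) hold for $F_{k,\xi}$, and $\|\nabla F(x)\|\ge1$ for $\|x\|\ge\Gamma$. For $\|x\|<\Gamma$ and $y=U^*x$, we have $U^*\nabla F(x)=y+\nabla G(y)$. Thus
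$$
\|\nabla F(x)\|\ge\tfrac18\quad\text{if }\|x\|\ge\Gamma\text{ or }\mu_N(U^*x)=1. \tag{8}
$$

*Scaling.* Let $n\ge mD$, so $d=m$. Assign to each row $a$ its own group of $D$ columns, and let $w_a\in\mathbb R^D$ be the entries of $W$ in that row and group. Define
$$
f^{(k)}(W;\xi)=\frac{\epsilon\ell}{d}\sum_{a=1}^dF_{k,\xi}(x_a),\qquad x_a=\frac{\sqrt d\,w_a}{\ell}.
$$
Its smoothness, noise, heterogeneity and gap parameters are at most $CA\epsilon/\ell$, $C\epsilon\hat\sigma$, $C\epsilon\hat\delta$ and $CN\epsilon\ell$. The instance is admissible if $\ell=CA\epsilon/L$ and $\epsilon$ is a small universal multiple of the minimum in the statement. The rows of $\nabla f$ are orthogonal, so
$$
\|\nabla f(W)\|_*=\frac{\epsilon}{\sqrt d}\sum_a\|\nabla F(x_a)\|. \tag{9}
$$

*Hiding.* Condition on the algorithm's randomness and on samples for which (H3) holds. Both are independent of $U$. We can write $(U^*x)_\iota=\sqrt{|\Omega|}\langle u_\iota,x\rangle$, where $(u_\iota)$ is a uniformly random orthonormal system.

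Consider an auxiliary run in which the answer at $(k,t)$ is computed with $G_{k,\xi}(\Pi U^*x)$ in place of $G_{k,\xi}(U^*x)$, where $\Pi$ zeroes the coordinates outside $I^+_{k,t}$. By induction and the nesting in (H3), the queries at $(k,t)$ in this run depend only on $(u_\iota)_{\iota\in I_{k,t}}$. The output depends only on the $u_\iota$ with $\iota\in[N-1]\times\Omega$.

Let $x$ be one of the at most $d(2KT+1)$ vectors $x_a$ arising from a query or the output, and let $I$ be its associated index set. Given $(u_\iota)_{\iota\in I}$, each remaining $u_\iota$ is uniform on the unit sphere of a subspace of dimension at least $D-N|\Omega|$. By Markov's inequality, for $\iota\notin I$,
$$
\mathbb P\big(\|x\|\le2\Gamma,\ |(U^*x)_\iota|\ge1\big)\le\frac{4\Gamma^2|\Omega|}{D-N|\Omega|}.
$$
For large $D$, with probability at least $\frac12$ none of these events occurs. In that case, by (H3) and the cutoff, the true and auxiliary functions agree near every query. The two runs then coincide, and every output vector $x_a$ satisfies the condition in (8).

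By (9), $\|\nabla f(\widehat W)\|_*\ge\sqrt d\,\epsilon/8$ with overall probability at least $\frac14$. Some fixed $U$ therefore gives expectation at least $\sqrt d\,\epsilon/32$. ∎

### C.3 The Hard Families

**Lemma 9 (Weighted chains).**

*(a) For each $p\in(0,1]$, there is an $(N,p^{-1/2},\sqrt{(1-p)/p},0)$-hard family with $N\le C\min\{1+pKT,\ R+pT\}$.*

*(b) For $K\ge2$, there is a $(3R+2,1,0,1)$-hard family.*

*Proof.* Both families have the form
$$
G_{k,\xi}=G_0+\sum_jg_j\operatorname{av}[(w_j-1)\kappa(y_j)].
$$
In (a), the weights $w_j(\omega)$ are independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. In (b), $|\Omega|=1$. The weight of node $k$ is $0$ if $k\equiv j\pmod 2$, and otherwise it is $K/\#\{k':k'\not\equiv j\}\le3$.

In both cases $G=G_0$. Lemma 6 and (5) give (H1), and Lemma 7 gives (H2).

For (H3), let the *frontier* $\operatorname{fr}(I)$ be the first block of which $I$ omits at least a fraction $\frac18$, or $N+1$ if there is none. Each node starts with the empty set. In each iteration it replaces its set $I$ by
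$$
I^+=I\cup\{(j,\omega):j\le\operatorname{fr}(I),\ w_j(\omega)\ne0\}.
$$
After each round, all nodes take the union of their sets.

If the coordinates outside $I$ lie in $(-1,1)$, then all gates beyond $\operatorname{fr}(I)$ vanish. Also, $\mu$ and $\psi$ are constant on $(-1,1)$. Hence the function depends only on $I^+$.

By induction, each set is contained in the blocks up to its own frontier. So a step raises the frontier by at most one, and after a rise the new frontier block is empty. It remains to choose $N$ larger than the final frontier.

(a) Let $N=2+\lceil\min\{3pKT,R(2+3p\tau)\}\rceil$. For large $|\Omega|$, with probability at least $\frac12$, each of the $KT$ samples has at most a fraction $2p$ of nonzero weights in each block. Passing an empty block then takes more than $7/(16p)>1/(3p)$ steps.

Apply this first to the running union of all sets, with the $KT$ steps ordered by time. The frontier of this union is at least that of each node, so each step adds coordinates only up to it. The final frontier is therefore at most $1+3pKT$.

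Next consider one round. A node's frontier rises by at most $1+3p\tau$, and the union adds at most one more. The final frontier is therefore also at most $1+R(2+3p\tau)$. Hence it is less than $N$.

(b) If a round starts with frontier $j$, blocks $j+1$ and $j+2$ are empty, and each node has weight zero on one of them. After the union, the frontier is at most $j+3$. The final frontier is at most $3R+1$. ∎

The next family produces the logarithm. Each node misses a small private subset of one block. This hides from it a subset twice as large in the next block, and so on until a whole block is hidden.

**Lemma 10 (Doubling chains).** *There are universal $K_0,J_0\ge1$ such that the following holds for $K\ge K_0$ and integers $J\ge J_0$. With $\theta=2^{-J/2}$ and $N=R(J+1)$, there exist*

*(a) an $(N,1,0,K^{-1/2}+\theta)$-hard family, and*

*(b) an $(N,1+\theta\sqrt\tau,\theta\sqrt\tau,K^{-1/2})$-hard family.*

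*Proof.* *Construction.* Index the blocks lexicographically as $j=(r,i)$, with *segment* $r\in[R]$ and *level* $i\in\{0,\dots,J\}$. Let $\Omega=[2^J]^K\times[n_1]$ for a large integer $n_1$. For $j=(r,i)$, put
$$
\Omega_{k,j}=\{\omega:\omega_k\le2^i\},\qquad \pi_j=2^{i-J},\qquad z_{k,j}=\pi_j^{-1}\operatorname{av}[\mathbf 1_{\Omega_{k,j}}\mu(y_j)].
$$
The set $\Omega_{k,j}$ has measure $\pi_j$, which is $\theta^2$ at level $0$ and $1$ at level $J$.

Define $G_{k,\xi}=G_0+P_k+Q_{k,\xi}$, where
$$
P_k=-\sum_{j\text{ of level}\ge1}g_jE_{k,j},\qquad E_{k,j}=\varphi(z_{k,j-1})\operatorname{av}[\mathbf 1_{\Omega_{k,j}}\kappa(y_j)],
$$
$$
Q_{k,\xi}=\sum_{r=1}^Rg_{(r,0)}\,\varphi(\mu_{(r,J)})\operatorname{av}\big[\mathbf 1_{\Omega_{k,(r,0)}}(w-1)\,\theta^{-1}\kappa(\theta y_{(r,0)})\big].
$$
In (a), $w\equiv0$. In (b), the $w(\omega)$ are independent, equal to $4\tau$ with probability $1/(4\tau)$ and to $0$ otherwise. All summands of $G_k$ are bounded, so $|G|\le CN$.

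*Smoothness of $P_k$.* The first factor of $E_{k,j}$ has value, gradient and Hessian bounded by $1$, $C\pi_{j-1}^{-1/2}$ and $C\pi_{j-1}^{-1}$. For the second factor, the bounds are $C\pi_j$, $C\pi_j^{1/2}$ and $C$. Since $\pi_j=2\pi_{j-1}$,
$$
|E_{k,j}|\le C\pi_j,\qquad \|\nabla E_{k,j}\|\le C\sqrt{\pi_j},\qquad \|\nabla^2E_{k,j}\|\le C. \tag{10}
$$
The function $E_{k,j}$ vanishes near $y$ unless $z_{k,j-1}\ge\frac14$, and in that case $\pi_j\le8\mu_{j-1}$. Lemma 6 now gives $\|\nabla^2P_k\|\le C$.

*Average size of $\nabla P_k$.* Fix $y$. Let $\mathcal J_k$ be the set of live $j$ of level at least $1$ with $z_{k,j-1}\ge\frac14$, and let $t_k=\sum_{j\in\mathcal J_k}\pi_j$. By (6), (7) and (10),
$$\|\nabla P_k\|^2\le C(t_k+t_k^2).$$

Fix a live $j$ of level at least $1$. The $K$ functions $(\mathbf 1_{\Omega_{k,j-1}}-\pi_{j-1})/\sqrt{\pi_{j-1}}$ on $\Omega$ are centered and independent, hence orthogonal, and they have norm at most $1$. The inner product of the $k$-th one with $\mu(y_{j-1})$ is $\sqrt{\pi_{j-1}}\,(z_{k,j-1}-\mu_{j-1})$. Since $\mu_{j-1}\le\frac18$, this is at least $\sqrt{\pi_{j-1}}/8$ when $j\in\mathcal J_k$. Bessel's inequality gives
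$$
\sum_{k:\,j\in\mathcal J_k}\pi_{j-1}\le64\operatorname{av}[\mu(y_{j-1})^2]\le64\mu_{j-1}.
$$
Summing over live $j$ and using (6) gives $\sum_kt_k\le16$. Hence
$$
\frac1K\sum_k\|\nabla P_k(y)\|^2\le\frac CK\qquad\text{for every }y. \tag{11}
$$

*Size of $Q_{k,\xi}$.* If its $r$-th summand does not vanish near $y$, then $\mu_{(r,J)}\ge\frac14$, and all gates in later segments vanish near $y$. So at most one summand is locally nonzero. Its prefactor $g_{(r,0)}\varphi(\mu_{(r,J)})$ has value, gradient and Hessian bounded by $C$.

Put $v_0=\operatorname{rms}(w(\omega)-1)$, which is $1$ in (a) and at most $2\sqrt\tau$ in (b). The remaining factor has value of rms at most $C\theta^2v_0/\theta$. Its gradient is $\mathbf 1_{\Omega_{k,(r,0)}}(w-1)\kappa'(\theta y_{(r,0)})$, which is supported on a set of measure $\theta^2$. Its Hessian is multiplication by $\mathbf 1_{\Omega_{k,(r,0)}}(w-1)\theta\kappa''(\theta y_{(r,0)})$. Therefore
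$$
\operatorname{rms}(\nabla Q_{k,\xi})\le C\theta v_0,\qquad \operatorname{rms}(\nabla^2Q_{k,\xi}\,v)\le C\theta v_0\|v\|. \tag{12}
$$

*(H1) and (H2).* In (a), $Q_{k,\xi}$ is deterministic, and in (b) it has mean zero. With the stated $\hat\delta$, (11) and (12) give $\frac1K\sum_k\|\nabla G_k-\nabla G_0\|^2\le C\hat\delta^2$. Centering at $\nabla G$ can only decrease this average. With (12) and the bound on $\nabla^2P_k$, this proves (H1). It also gives $\|\nabla G-\nabla G_0\|\le C\hat\delta\le\frac18$ for large universal $K_0$ and $J_0$. Lemma 7 then gives (H2).

*(H3).* In (b), take $n_1$ so large that, with probability at least $\frac12$, every sample of every node $k$ has $w\ne0$ on at most a fraction $1/(2\tau)$ of $\Omega_{k,(r,0)}$. For all iterations $t$ of round $r$, let $I_{k,t}=I^+_{k,t}$ consist of:

- all coordinates in segments $1,\dots,r-1$;
- the coordinates $(j,\omega)$ in segment $r$ with $\omega\notin\Omega_{k,j}$;
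- the coordinates $((r,0),\omega)$ with $w(\omega)\ne0$ in at least one sample of node $k$ in round $r$.

These sets are nested as required, and they omit block $N=(R,J)$.

Suppose every omitted coordinate lies in $(-1,1)$. Then $\mu=1$ and $\psi=0$ at these coordinates, so they can enter only through the terms involving $\kappa$. At least half of $\Omega_{k,(r,0)}$ is omitted, and all of $\Omega_{k,(r,i)}$ is omitted for $i\ge1$. Thus $\varphi(z_{k,j})=1$ throughout segment $r$, and $\mu_{(r,J)}=1$. There are three kinds of omitted coordinates.

- In later segments, all gates vanish.
- At levels $i\ge1$ of segment $r$, $P_k$ cancels the $\kappa$-terms of $G_0$.
- At level $0$ of segment $r$, an omitted coordinate with value $u$ has $w=0$. It enters only through $\kappa(u)-\theta^{-1}\kappa(\theta u)$, which is constant on $(-1,1)$.

The function is therefore independent of the omitted coordinates. ∎

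### C.4 Completing the Proof

*Proof of Theorem 3.* It suffices to prove, for each $i$, a lower bound $c\min\{\mathcal E_i,\sqrt{L\Delta}\}$ on $d^{-1/2}\mathbb E\|\nabla f(\widehat W)\|_*$. Terms equal to zero need no proof. Every hard family below is used through Lemma 8.

*The term $\mathcal E_2$.* Let $E=[I_d\ \ 0]/\sqrt d$ and $a=\min\{\mathcal E_2/2,\sqrt{L\Delta}\}$. Give every node the loss $\frac L2\|W\|_F^2-\xi\langle E,W\rangle$, where $\xi\sim\mathcal N(\pm a,\sigma^2)$ with a common sign. Both instances are admissible, since the gap is $a^2/(2L)\le\Delta$.

The two laws of the $KT$ samples have Kullback–Leibler divergence $2KTa^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. At every point, the two gradients differ by $2a\sqrt d$ in nuclear norm. The two expected errors therefore sum to at least $a\sqrt d$.

*The term $\mathcal E_3$.* Use Lemma 9(a) with $p=1$, for which $\hat\sigma=0$ and $N\le CT$.

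*The term $\mathcal E_1$.* If $\mathcal E_1\ge\sigma$, then $\mathcal E_1^3\le\mathcal E_3^2\mathcal E_1$, so $\mathcal E_1\le\mathcal E_3$. The case $\mathcal E_1\le\mathcal E_2$ is also covered. Otherwise $p=\mathcal E_1^2/\sigma^2$ lies in $(1/(KT),1)$. Lemma 9(a) then has $NA\le CKT\sqrt p$, so $L\Delta/(NA)\ge c\mathcal E_1^2$. Also $\sigma/\hat\sigma\ge\sigma\sqrt p=\mathcal E_1$.

*The term $\mathcal E_4$.* If $\mathcal E_4\ge\sigma$, then $\mathcal E_4\le\mathcal E_3$ in the same way. Otherwise use Lemma 9(a) with $p=\max\{1/\tau,\mathcal E_4^2/\sigma^2\}$. Then $NA\le CT\sqrt p$ and $\sigma\sqrt p\ge\mathcal E_4$, and
$$
\frac{L\Delta}{T\sqrt p}=\min\Big\{\frac{\rho^2}{\sqrt\tau},\ \frac{L\Delta\sigma}{T\mathcal E_4}\Big\}\ge\mathcal E_4^2.
$$

*The term $\mathcal E_5$.* For $2\le K<K_0$, Lemma 9(b) gives the bound $c\min\{\rho,\delta\}\ge c\,\mathcal E_5/\sqrt{K_0}$.

For $K\ge K_0$, put
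$$
\theta_*=\max\Big\{\frac\delta\rho,\ \frac{\min\{1,\sigma/\rho\}}{\sqrt\tau}\Big\}\ge\frac{\vartheta}{2\rho}.
$$
Let $J$ be the least integer with $J\ge J_0$ and $\theta=2^{-J/2}\le\theta_*$. Then $J\le C\Lambda$, so $\sqrt{L\Delta/N}\ge c\rho/\sqrt\Lambda$.

If $\theta_*=\delta/\rho$, use Lemma 10(a), for which $\delta/\hat\delta\ge\frac12\min\{\sqrt K\delta,\rho\}$. Otherwise use Lemma 10(b), for which $A\le2$, $\sigma/\hat\sigma\ge\rho$ and $\delta/\hat\delta=\sqrt K\delta$. Since $\Lambda\ge1$, both cases give the bound $c\min\{\sqrt K\delta,\rho/\sqrt\Lambda\}\ge c\,\mathcal E_5$. ∎
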